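# Density Ratios of Diffusion Models from $\widetilde O(\sqrt d)$ Accurate Score Queries, and the Cost of Logical AND

Claude

*Autonomous unpublished manuscript*

## Abstract

Superposition combines pre-trained diffusion models by weighting them according to the ratios of their densities. We determine, up to logarithmic factors, how the cost of these ratios grows with the dimension $d$. We allow arbitrary Gaussian-smoothed distributions with bounded second moments, given through score estimates of inverse-polynomial $L^2$ error. Our estimator computes the log-ratio at a typical sample to accuracy $\varepsilon$ with $\widetilde O(\sqrt d/\varepsilon^2)$ score queries, where ratios below an inverse-polynomial level are truncated. The exponent of $d$ is optimal. In contrast, the Itô density estimator needs $\Omega(d)$ steps on any fixed grid in the worst case, even with exact scores. The key tool is a new inequality for the difference between the score Jacobians of two distributions along the heat flow. As an application, sampling the AND of two such models (their normalized minimum or geometric mean) at fixed accuracy has query complexity $\widetilde\Theta(\sqrt d/Z)$, where the overlap $Z$ is at least inverse-polynomial.

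## 1 Introduction

Reusing several trained diffusion models is attractive when training a joint model is too expensive. The natural ways of combining distributions, however, are stated in terms of densities, while a diffusion model supplies only gradients of log-densities. Averaging these gradients (Liu et al., 2022) does not in general produce the intended distribution (Du et al., 2023).

Skreta et al. (2024) addressed this with the Itô density estimator, which reads log-densities off a reverse-SDE trajectory. They used it to build OR and AND operations whose weights depend only on *ratios* of densities. With true scores the estimator is exact in continuous time, so its cost is the number of time steps it needs.

That cost now matters, because sampling itself has become cheaper. For general data, $\widetilde O(\sqrt d)$ accurate score queries suffice to draw a sample (Chen et al., 2026; Wang & Zhang, 2026), and this is optimal (Xun & Price, 2026). These samplers do not output densities. This leaves the question: ***Can two diffusion models be compared, and then combined, as cheaply as one of them can be sampled?***

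**Present work.** We assume only Gaussian smoothing, a second-moment bound, and inverse-polynomial $L^2$ score error. Under these assumptions we prove three results.

1. The log-ratio of two models, truncated from below, can be evaluated at a sample to accuracy $\varepsilon$, with high probability, using $\widetilde O(\sqrt d/\varepsilon^2)$ queries (Theorem 1). To our knowledge this is the first sublinear bound in this generality.
2. Every composition rule that is homogeneous of degree one and mildly regular can be sampled to accuracy $\varepsilon$ with $\widetilde O(\sqrt d\,(1/Z+1/\varepsilon^2))$ expected queries, where $Z$ is its normalizing constant (Theorem 3).
3. At fixed accuracy, the rate $\sqrt d$ for ratios and the rate $\sqrt d/Z$ for AND with inverse-polynomial $Z$ are optimal up to logarithms (Theorem 4). The Itô estimator on a fixed grid needs $\Omega(d)$ steps for the same ratios (Theorem 5).

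The gain comes from a cancellation between the two models. Where their densities are comparable, their score Jacobians must be close in a normalized, time-averaged sense (Theorem 2). This holds even when each Jacobian is large and changes abruptly.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\lesssim$ for inequality up to a universal constant. The letters $\xi,\zeta$ denote standard Gaussian vectors.

### 2.1 Diffusion models and score queries

For a law $\pi$ on $\mathbb R^d$, let $\pi_\sigma=\pi*\mathcal N(0,\sigma^2I)$. Let $z=Y+\sigma W$ with $Y\sim\pi$ and $W\sim\mathcal N(0,I)$ independent. Tweedie's formulas give

$$a^\pi_\sigma(z):=\mathbb E[W\mid z]=-\sigma\nabla\log\pi_\sigma(z),\qquad C^\pi_\sigma(z):=\operatorname{Cov}(W\mid z)=I-\sigma\nabla a^\pi_\sigma(z).$$

A **model** is a density $p=p_*\ast\mathcal N(0,I)$, with $p_*$ arbitrary and $\mathbb E_p|X|^2\le R^2$, together with a jointly measurable score estimate $\hat s^p$ satisfying

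$$(1+\sigma^2)\,\mathbb E_{p_\sigma}\big|\hat s^p_\sigma-\nabla\log p_\sigma\big|^2\le\varepsilon_{\rm sc}^2\qquad\text{for all }\sigma\ge0.$$

The unit smoothing is the usual early stopping, after rescaling. A **query** evaluates one score estimate at one point and one noise level. We use the following result only in Theorem 3.

> **Proposition 1** [Sampling; Chen et al., 2026, Thm. 1.1, rescaled, with trade-off parameter $d^{-1/2}$]. For $\delta\in(0,1)$ put $l=\log(2dR/\delta)$. Every model can be sampled with $O(\sqrt d\,l^6)$ queries to total variation error $\delta+O(d^{1/4}l^3\varepsilon_{\rm sc})$.

### 2.2 Superposition rules

A rule $\varphi:(0,\infty)^M\to(0,\infty)$ combines models $p^1,\dots,p^M$ into

$$\pi_\varphi(x)=\frac{\varphi(p^1(x),\dots,p^M(x))}{Z},\qquad Z=\int\varphi(p^1,\dots,p^M)\,dx.$$

We call $\varphi$ **admissible** if it is homogeneous of degree one, $\varphi(v)\le\sum_iv_i$, and for some $\Gamma\ge1$:

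- $|\log\varphi(v)-\log\varphi(v')|\le\Gamma\max_i|\log(v_i/v_i')|$ for all $v,v'$;
- $|\varphi(v)-\varphi(v')|\le\Gamma\max_i|v_i-v_i'|^{1/\Gamma}$ whenever $\max_iv_i=\max_iv_i'=1$.

The arithmetic mean (OR) is admissible, as is the soft negation $v_1^2/(v_1+v_2)$. So are three forms of AND:

$$\min(v_1,v_2),\qquad\sqrt{v_1v_2},\qquad\min(v_1,v_2)\,e^{-k|\log(v_1/v_2)|}\quad(k>0).\tag{1}$$

The last one favors points of equal density, which is the aim of the AND operation of Skreta et al. For these three rules we call $Z$ the **overlap**.

## 3 Superposition with $\sqrt d$ queries

**Method overview.** We join the input $x$ to pure noise by a straight ray and integrate the derivative of the log-ratio along it. There are two obstacles.

- **(C1)** The derivative can change abruptly, at locations that are unknown in advance.
- **(C2)** The derivative contains a divergence. Over $\sqrt d$ steps, Hutchinson's (1989) estimator accumulates variance of order $\sqrt d$ for each model, even a Gaussian one. Averaging this away would cost order $d$ queries.

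We resolve (C1) by a convexity test that certifies each step. We resolve (C2) by giving both models the same probes and proving that almost all of the variance cancels.

### 3.1 Evaluating density ratios along a ray

> **Theorem 1** [Ray estimator]. There is a universal constant $K_0$ with the following property. Let $\varepsilon,\delta\in(0,\frac12)$, $\Lambda\ge1$, and $K\ge\max\{K_0,\,2dRe^\Lambda/(\varepsilon\delta)\}$. Let $p,q$ be models with $\varepsilon_{\rm sc}\le K^{-50}$. Algorithm 1 always makes $O(\sqrt d\,\varepsilon^{-2}\log^{16}K)$ queries. On input $x\sim p$, with probability at least $1-\delta$, its output is within $\varepsilon$ of
> $$\max\Big\{\log\frac{q(x)}{p(x)},\,-\Lambda\Big\}.$$

See the proof in App. B. The two models need not be close to each other, and each score estimate needs to be accurate only under its own model.

Fix $x$ and $\zeta$, let $u=1/\sigma$, and put $x_u=x+\zeta/u$. If $x\sim p$, then $x_u\sim p_\sigma$ at every level $u$. Abbreviate $a^\pi(u)=a^\pi_\sigma(x_u)$ and $C^\pi(u)=C^\pi_\sigma(x_u)$, and define

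$$F_\pi(u)=\log\int e^{-|\zeta+u(x-y)|^2/2}\,\pi(dy),\qquad \ell(u)=F_q(u)-F_p(u)=\log\frac{q_\sigma(x_u)}{p_\sigma(x_u)}.$$

> **Proposition 2** [Slope along a ray].
> $$uF_\pi'(u)=a^\pi(u)\cdot\zeta-|a^\pi(u)|^2-\operatorname{tr}C^\pi(u).\tag{2}$$

Indeed, $W=\zeta+u(x-y)$, so differentiation gives $uF_\pi'=-\mathbb E[W\cdot(W-\zeta)\mid x_u]$.

Consider a step of relative length $\eta\lesssim1/(1+\|C^p\|+\|C^q\|)$. With a shared probe, its variance is about $\eta^2\|C^p-C^q\|^2\lesssim\eta\,\Psi(C^p,C^q)$, where

$$\Psi(C,C')=\frac{\|C-C'\|^2}{1+\|C\|+\|C'\|}.$$

The next theorem bounds the total.

> **Theorem 2** [Covariance budget]. Let $r,\pi$ be any probability laws on $\mathbb R^d$, let $\lambda\ge2+\log d$, and let $0<\sigma_0<\sigma_1$. Then
> $$\int_{\sigma_0}^{\sigma_1}\mathbb E_{z\sim r_\sigma}\Big[\Psi\big(C^r_\sigma(z),C^\pi_\sigma(z)\big)\,\mathbf 1\{r_\sigma(z)\le e^\lambda\pi_\sigma(z)\}\Big]\frac{d\sigma}\sigma\ \lesssim\ \lambda^5+\log\frac{\sigma_1}{\sigma_0}.$$

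See the proof in App. A. It shows that a large value of $\Psi$ makes the two reverse processes distinguishable on one of logarithmically many time scales. On each scale, the total distinguishability is bounded by a telescoping sum.

To state the algorithm, let $A$ be a large universal constant and set

$$L=\log K,\qquad n=d+30L,\qquad\kappa=AL,\qquad m=\lceil L^6/\varepsilon^2\rceil,\qquad\beta=K^{-7}.$$

We replace $a$ by $\hat a=-\sigma\hat s_\sigma$. For a Gaussian probe $\xi$, we replace $C\xi$ by

$$\hat C\xi=\xi-\big(\hat a(z+\sigma\beta\xi)-\hat a(z)\big)/\beta .$$

We estimate $\operatorname{tr}C$ and $\|C\|^2$ by averaging $\xi\cdot\hat C\xi$ and $|\hat C\xi|^2$ over probes, and we estimate slopes by (2). For an interval $I=[c,c(1+\eta)]$, put $b=\kappa\eta$ and $c_\pm=c(1\pm b)$. Its **roughness** for $\pi$ is

$$\varrho_\pi(I)=b\max\Big\{\|C^\pi(c_-)\|,\ \|C^\pi(c)\|,\ \|C^\pi(c_+)\|,\ c\big(F_\pi'(c_+)-F_\pi'(c_-)\big)\Big\}.$$

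> **Algorithm 1: Ray estimator.** Output the median of $\lceil\kappa\rceil$ independent runs of the following procedure.
>
> 1. Draw $\zeta$ and $U\sim\mathrm{Unif}[0,1]$. Set $u_0=2^UK^{-5}$, $u_{\rm end}=2^{\lceil20\log_2K\rceil}u_0$ and $\hat\ell=0$. Cut each octave $[2^ku_0,2^{k+1}u_0]$ of $[u_0,u_{\rm end}]$ into $\lceil A\kappa\sqrt n\rceil$ equal intervals.
> 2. Examine the leftmost remaining interval $I$. If $b>1/(An)$, estimate $\varrho_p(I)$ and $\varrho_q(I)$ with $\lceil\kappa\rceil$ fresh *test probes*. If either estimate exceeds $\frac12$, replace $I$ by its halves and repeat this step.
> 3. Otherwise accept and remove $I$. Add to $\hat\ell$ the $\lceil\kappa\rceil$-node Gauss–Legendre estimate of $\int_I(F_q'-F_p')$. Use $m$ fresh *integration probes*, shared by both models and all nodes of $I$.
> 4. If $\hat\ell<-7L$, return $-\Lambda$. If no interval remains, return $\max\{\hat\ell,-\Lambda\}$. Otherwise go to step 2.
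>
> A run that would examine more than $\sqrt d\,L^8$ intervals stops and returns $-\Lambda$.

### 3.2 Superposing pre-trained models

Given the ratios, we can sample $\pi_\varphi$ by rejection from the uniform mixture of the models. A coarse estimate discards most proposals, and only the survivors need a precise one.

> **Theorem 3** [Superposition sampler]. Fix $M$ and an admissible rule $\varphi$. There is a constant $A'=A'(M,\Gamma)$ with the following property. Suppose we are given $\varepsilon,Z_0\in(0,\frac12)$ with $Z_0\le Z$, and $M$ models with $\varepsilon_{\rm sc}\le(\varepsilon Z_0/(dR))^{A'}$. Then $\pi_\varphi$ can be sampled to total variation error $\varepsilon$ with
> $$\widetilde O\Big(\sqrt d\,\Big(\frac1Z+\frac1{\varepsilon^2}\Big)\Big)$$
> expected queries. Here $\widetilde O$ hides constants depending on $M,\Gamma$ and powers of $\log(dR/(\varepsilon Z_0))$.

See the proof in App. C.

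## 4 Lower bounds

### 4.1 Arbitrary algorithms

> **Theorem 4** [Query lower bounds]. Fix $a\ge1$, let $d$ be sufficiently large, and let $\varepsilon_{\rm sc}=d^{-a}$.
>
> **(a)** Suppose an algorithm meets the accuracy guarantee of Theorem 1 with $\varepsilon=\frac14$, $\delta=\frac1{10}$, $\Lambda=1$ for all pairs of models with $R^2\le3d$. Then it makes $\Omega_a(\sqrt{d/\log d})$ expected queries on some pair.
>
> **(b)** Let $\varphi$ be admissible with $M=2$, $\varphi(1,1)=1$ and $\varphi\le\sqrt{v_1v_2}$, and let $2\le N\le d^a$ be an integer. Suppose an algorithm samples $\pi_\varphi$ to total variation error $\frac1{10}$ for all pairs with $Z\ge1/(2N)$ and $R\le2Nd$. Then it makes $\Omega_a(N\sqrt{d/\log d})$ expected queries on some pair. The threshold on $d$ may depend on $\varphi$.

See the proof in App. D. Part (b) covers all three rules in (1). Together with Theorem 3, it shows that AND has complexity $\widetilde\Theta(\sqrt d/Z)$ at fixed accuracy, when $R$ and $1/Z$ are polynomial and the score error is a sufficiently small inverse polynomial.

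### 4.2 The Itô estimator

Let $X_t=x+B_t$ with $x\sim p$ and $B$ a Brownian motion. Read backwards in time, this is an exact reverse-SDE trajectory of $p$. Take a grid $0=t_0<\dots<t_N$, and put $\Delta_k=t_k-t_{k-1}$ and $s^\pi_k=\nabla\log\pi_{\sqrt{t_k}}(X_{t_k})$. The estimator of Skreta et al. (2024) for $\log(q(x)/p(x))$ is

$$\hat\ell_{\text{Itô}}=\sum_{k=1}^N\Big[(X_{t_{k-1}}-X_{t_k})\cdot(s^q_k-s^p_k)-\frac{\Delta_k}2\big(|s^q_k|^2-|s^p_k|^2\big)\Big].$$

> **Theorem 5** [Itô estimator on a fixed grid]. There is a constant $c>0$ such that, for all large $d$ and every deterministic grid with $N\le cd$, some pair of models with $R^2\le3d$ and exact scores has the following property. With probability at least $0.4$, both $|\hat\ell_{\text{Itô}}|\le0.1$ and $0.65\le\log(q(x)/p(x))\le\log2$.

See the proof in App. D.

## 5 Related work

**Densities from scores.** The standard method integrates a divergence along the probability-flow ODE (Song et al., 2021). Skreta et al. (2024) and Karczewski et al. (2024) introduced estimators along SDE paths. Kong et al. (2023) and Chewi et al. (2025) express log-densities through denoising errors. Choi et al. (2022) integrate a separately trained time score, which our oracle does not provide. Sharing randomness between models is a familiar way to reduce variance, for example in diffusion classifiers (Li et al., 2023). Theorem 2 gives a distribution-free bound on its effect for trace probes.

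**Query complexity.** The closest works are Chen et al. (2026) and Wang & Zhang (2026). Their samplers use steps of length $1/\|C\|$, local analyticity, and the bound (8) below. We use these ingredients too. They concern a single model and do not address (C2). Using convexity to obtain a schedule of square-root length goes back to Štefankovič et al. (2009). Our lower bounds use the hidden-rate codebook oracle of Xun & Price (2026). Theorem 4(a) is a direct application of it, while Theorem 4(b) and Theorem 5 need further arguments.

**Compositional diffusion models.** Composed samplers have been corrected with MCMC (Du et al., 2023) and with Feynman–Kac weights (Skreta et al., 2025; Mattar & Freedman, 2026). Vyas et al. (2023) use the minimum, the geometric mean, and rejection sampling for models whose likelihoods are available. The rejection step in Theorem 3 is classical. What is new is the cost of carrying it out from scores.

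## 6 Conclusion

With inverse-polynomially accurate scores, comparing two diffusion models at a sample has the same dimension dependence as drawing the sample. Their AND costs a further factor of the inverse overlap, and this product cannot be improved in the worst case.

**Limitations.** The logarithmic factors and the exponent 50 are not optimized, and we make no claim about practical speed. Resolving ratios as small as $e^{-\Lambda}$ by our method requires score error exponentially small in $\Lambda$. We do not cover rules that are not homogeneous of degree one, such as the plain product. Theorem 5 concerns fixed grids only.

**Future work.** The optimal dependence on $\varepsilon$ remains open. So does the trade-off between score error and query count for ratios.

# Appendix

We repeatedly use the Gaussian quadratic-form bound $\mathbb P(|\xi^\top B\xi-\operatorname{tr}B|>y\|B\|)\le2e^{-cy}$, valid for symmetric $B$ with a universal $c>0$.

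## A Proof of Theorem 2

> **Lemma 1** [Comparison rules]. For all matrices $C,C',C''$,
> $$\Psi(C,C')\lesssim\Psi(C,C'')+\Psi(C',C''),\qquad\|C'\|\lesssim1+\|C\|+\Psi(C,C').$$

*Proof.* Let $t=\|C-C'\|$. Then $\Psi(C,C')$ is within a factor 2 of $t^2/(1+\|C\|+t)$. This expression increases with $t$ and at most quadruples when $t$ doubles. By symmetry we may assume $\|C-C''\|\ge t/2$, which gives the first bound. For the second, either $t\le1+\|C\|$ or $t\le4\Psi(C,C')$. ∎

> **Lemma 2** [Covariances from noisy observations]. Let $\nu,\nu'$ be laws on $\mathbb R^d$ with covariances $C,C'$ and fourth moments at most $2^J$, where $J\ge1$ is an integer. Put $H_t=H\big(\nu*\mathcal N(0,tI),\,\nu'*\mathcal N(0,tI)\big)$. Then
> $$\Psi(C,C')\lesssim1+J^3\sum_{j=0}^{J-1}2^jH_{2^j}^2.$$

*Proof.* Let $V=(W_1-W_2)/\sqrt2$ with $W_1,W_2\sim\nu$ independent, and let $O_t=V+\sqrt t\,\xi$. Define $O_t'$ from $\nu'$ in the same way. Then $\mathbb EVV^\top=C$ and $\mathbb E|V|^4\le4\cdot2^J$. Since $O_t$ can be formed from two independent draws of $\nu*\mathcal N(0,tI)$, the squared Hellinger distance between the laws of $O_t$ and $O_t'$ is at most $2H_t^2$. By Cauchy–Schwarz, every function $f$ satisfies

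$$|\mathbb Ef(O_t)-\mathbb Ef(O_t')|\le2H_t\big(\mathbb Ef(O_t)^2+\mathbb Ef(O_t')^2\big)^{1/2}.\tag{3}$$

Choose a symmetric $B$ with $\|B\|=1$ and $\langle B,C-C'\rangle=\|C-C'\|$. The function $Q_t(o)=o^\top Bo-t\operatorname{tr}B$ satisfies

$$Q_{t+s}(o+\sqrt s\,\xi)=Q_t(o)+2\sqrt s\,Bo\cdot\xi+s(\xi^\top B\xi-\operatorname{tr}B).\tag{4}$$

In particular $\mathbb EQ_t(O_t)=\langle B,C\rangle$. Let $\tau$ be a large constant multiple of $J$, and let $G_t$ be $Q_t$ clipped to $[-\tau t,\tau t]$. Define

$$f_t(o)=\mathbb EG_{2t}(o+\sqrt t\,\xi)-G_t(o).$$

The same functions are used for $\nu$ and $\nu'$.

*Decomposition.* Take $t=2^J$ and expand $Q_t(O_t)$ by (4) around $o=V$. We use $(y-t)_+\le y^2/t$ on the first term, $(y-t)_+\le y^4/t^3$ on the second, and the quadratic-form tail on the third. This gives

$$\mathbb E(|Q_t(O_t)|-\tau t)_+\lesssim\mathbb E|V|^4/t+te^{-c\tau}\lesssim1.$$

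Telescoping over dyadic times therefore yields

$$\langle B,C\rangle=\mathbb EG_1(O_1)+\sum_{j=0}^{J-1}\mathbb Ef_{2^j}(O_{2^j})+O(1).\tag{5}$$

*Second moments.* Let $1\le t\le2^J$. Always $|f_t|\le3\tau t$. Call $o$ *ordinary* if $|Q_t(o)|\le\tau t$ and $|Bo|^2\le\tau t$.

For ordinary $o$ we have $G_t(o)=Q_t(o)$. The increment in (4) with $s=t$ is centered, and clipping at time $2t$ occurs only if this increment exceeds $\tau t$ in absolute value. Its linear part has standard deviation at most $2t\sqrt\tau$. Hence $|f_t(o)|\lesssim\tau te^{-c'\tau}\lesssim1$, with $c'>0$ universal.

If $|V^\top BV|+|BV|^2\le t$, then $O_t$ is ordinary except with probability $O(e^{-c'\tau})$. This follows from (4) and $|BO_t|^2\le2t+2t|B\xi|^2$. Moreover,

$$\mathbb E\big[|V^\top BV|+|BV|^2\big]\le\big\langle(B^2)^{1/2}+B^2,\,C\big\rangle\le2\|C\|.$$

By Markov's inequality,

$$\mathbb Ef_t(O_t)^2\lesssim1+\tau^2t^2\big(\|C\|/t+e^{-c'\tau}\big)\lesssim\tau^2t\,(1+\|C\|).$$

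Also $|G_1|\le\tau$. Subtract the two versions of (5) and apply (3):

$$\|C-C'\|\lesssim1+\tau\sqrt{1+\|C\|+\|C'\|}\;\sum_{j=0}^{J-1}2^{j/2}H_{2^j}.$$

Squaring and applying Cauchy–Schwarz proves the lemma. ∎

**Proof of Theorem 2.** Let $\Omega_\sigma=\{r_\sigma\le e^\lambda\pi_\sigma\}$. Let $\nu_z,\nu_z'$ be the posterior laws of $W$ under $r$ and $\pi$, and let $\mu(z)$ be the sum of their fourth moments. Under either law, $W$ is marginally standard Gaussian. Therefore

$$\mathbb E_{r_\sigma}[\mu\mathbf 1_{\Omega_\sigma}]\le3d^2(1+e^\lambda).$$

Put $J=\lceil\log_2(e^{2\lambda}d^4)\rceil\lesssim\lambda$. Where $\mu>2^J$, we have $\Psi\le2\sqrt\mu\le2^{1-J/2}\mu$. These points contribute $O(1)$ for each $\sigma$. At all other points Lemma 2 applies to $\nu_z,\nu_z'$. It thus suffices to prove, for each $t\ge1$,

$$\int_{\sigma_0}^{\sigma_1}\mathbb E_{r_\sigma}\big[\mathbf 1_{\Omega_\sigma}\,tH_t(z)^2\big]\frac{d\sigma}\sigma\lesssim\lambda.\tag{6}$$

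Let $\theta^2=t/(1+t)$, and couple $z=Y+B_{\sigma^2}$ with $z'=Y+B_{\theta^2\sigma^2}$, where $B$ is now a Brownian motion. By the Brownian bridge formula,

$$\frac{z-z'}{(1-\theta^2)\sigma}=W+\sqrt t\,\xi,$$

with $\xi$ independent of $(Y,z)$. So $H_t(z)$ is the Hellinger distance between the conditional laws $P_z,P_z'$ of $z'$ given $z$, under $r$ and under $\pi$.

Set $\alpha=1/\lambda\le\frac12$ and $\mathcal A(\sigma)=\int r_\sigma^{1-\alpha}\pi_\sigma^\alpha\in[0,1]$. The kernel from $z'$ to $z$ is the same under both laws. Factoring the joint densities in the two possible orders gives

$$\mathcal A(\sigma)-\mathcal A(\theta\sigma)=\mathbb E_{r_\sigma}\Big[\Big(\frac{\pi_\sigma}{r_\sigma}\Big)^\alpha\Big(1-\int P_z^{1-\alpha}(P_z')^{\alpha}\Big)\Big].$$

The weighted AM–GM inequality gives $P^{1-\alpha}(P')^\alpha\le(1-2\alpha)P+2\alpha\sqrt{PP'}$, so the second factor is at least $\alpha H_t(z)^2$. The first factor is at least $1/e$ on $\Omega_\sigma$. Hence

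$$\mathbb E_{r_\sigma}[\mathbf 1_{\Omega_\sigma}H_t^2]\le e\lambda\big(\mathcal A(\sigma)-\mathcal A(\theta\sigma)\big).$$

The integral of this difference against $d\sigma/\sigma$ telescopes to at most $\log(1/\theta)\le1/(2t)$. This proves (6). ∎

## B Proof of Theorem 1

We choose $A$ large and then $K_0$ large, so that in particular $n\le K$. The implicit constants in B.1 do not depend on $A$. The query bound follows from the cap, since there are $O(L)$ runs, at most $\sqrt dL^8$ intervals per run, and $O(Lm)$ queries per interval. It remains to prove accuracy.

### B.1 Deterministic estimates along the ray

Fix $\pi$, $x$ and $\zeta$ with $|\zeta|^2\le4n$. Write $\mathbb E_u$ for the posterior expectation at $x_u$. Call the level $u$ **$\pi$-typical** if $\mathbb E_ue^{|W|^2/4}\le e^n$.

Put $D=W-\zeta$. At a typical level $\mathbb E_ue^{|D|^2/8}\le e^{2n}$. By Jensen's inequality, $\mathbb E_u|D|^2\le16n$ and $\mathbb E_ue^{s|D|^2}\le e^{16sn}$ for $0\le s\le\frac18$. For fixed $k$, the $k$-th moments of $|W|$ and $|D|$ are $O(n^{k/2})$. In particular $\|C(u)\|+|uF'(u)|\lesssim n$.

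Passing from $u$ to $u(1+h)$ replaces $W$ by $W+hD$. With $S=W\cdot D-\mathbb E_u[W\cdot D]$, this gives

$$F(u(1+h))-F(u)-huF'(u)=\log\Phi(h),\qquad\Phi(h)=\mathbb E_u\,e^{-hS-h^2|D|^2/2}.$$

> **Lemma 3** [Tangent bound]. If $u$ is typical, then for all $v>0$,
> $$F(v)\ge F(u)+(v-u)F'(u)-8n(v-u)^2/u^2.$$
> If $v>u$ is also typical, then $F'(v)-F'(u)\ge-16n(v-u)/u^2$.

*Proof.* Jensen's inequality gives $\log\Phi(h)\ge-8nh^2$. For the second claim, add the tangent bounds at $u$ and at $v$. ∎

> **Lemma 4** [Intervals of small roughness]. Let $I=[c,c(1+\eta)]$ have $b\le1/(A\sqrt n)$ and $\varrho_\pi(I)\le1$. Suppose $c_-,c,c_+$ are $\pi$-typical. Then:
>
> 1. $F(c(1+h))\le F(c)+hcF'(c)+3$ for $h\in\{-b,b\}\cup[0,\eta]$.
> 2. $\|C(u)\|\lesssim1/b$ for all $u\in I$.
> 3. The quadrature errors for $\int_IF'(u)\,du$ and $\int_IC(u)\,du/u$ are at most $\eta K^{-3}$.

*Proof.* Take $c$ as the base level for $S$ and $\Phi$. The roughness bound and the second part of Lemma 3 give

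$$bc\big(F'(c_+)-F'(c)\big)\le2,\qquad bc\big(F'(c)-F'(c_-)\big)\le2.$$

The tangent bounds at $c_\pm$, evaluated at $c$, then give $\log\Phi(\pm b)\le3$. By Cauchy–Schwarz,

$$\mathbb E_ce^{\mp bS/2}\le\Phi(\pm b)^{1/2}\big(\mathbb E_ce^{b^2|D|^2/2}\big)^{1/2}\lesssim1.$$

So $X=b|S|+b^2|D|^2$ satisfies $\mathbb E_ce^{X/4}\lesssim1$.

For complex $h$ with $|h|\le b$, the exponent in $\Phi(h)$ has modulus at most $|h|X/b$. Hence there is a universal $c_1\in(0,\frac18]$ such that $|\Phi(h)-1|\le\frac12$ for $|h|\le c_1b$. This disc contains $[0,\eta]$, which proves claim 1. On the disc, the posterior at level $c(1+h)$ is obtained from the posterior at $c$ by a weight of modulus at most

$$2e^{|h|X/b}.\tag{7}$$

It follows that $F'(u)$ and $C(u)/u$ extend holomorphically to $|u-c|\le c_1bc$, where they are $O(n/c)$. This radius is at least $2|I|$. Their Taylor polynomials of degree $\lceil\kappa\rceil$ therefore have error $O(n2^{-\kappa}/c)$ on $I$. The quadrature rule is exact on these polynomials and has positive weights, which proves claim 3.

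For claim 2, let $h\in[0,\eta]$, so that (7) is at most $2e^{X/\kappa}$. We have $W+hD=(1+h)W-h\zeta$, and a covariance is dominated by the second moment about any point. Thus

$$C(c(1+h))\preceq8\,\mathbb E_c\big[e^{X/\kappa}(W-a(c))(W-a(c))^\top\big].$$

The part with $X\le\kappa$ is dominated by $8e\,C(c)$. On $X>\kappa$ we have $e^{X/\kappa}\le e^{X/8-\kappa/16}$, so that part has trace $O(ne^{-\kappa/16})=O(1)$. The Frobenius norm is monotone on positive semidefinite matrices, and $\|C(c)\|\le1/b$. ∎

### B.2 A good event

Attach test and integration probes in advance to every interval that a run could examine. The **grid** consists of the endpoints, test levels and quadrature nodes of these intervals. It has $O(nL^3)\le K^2$ points, and there are at most $K^5$ relevant pairs of a level and a probe.

Call every level **$p$-valid**. Call $u$ **$q$-valid** if $\ell(u)\ge-21L$. Write $\ell_*=\log(q(x)/p(x))$.

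> **Lemma 5** [Good event]. For $x\sim p$, the following hold with probability $1-O(K^{-2})$, for both $\pi\in\{p,q\}$.
>
> - **(E1)** $|\zeta|^2\le4n$, and every $\pi$-valid grid level is $\pi$-typical.
> - **(E2)** $\ell\le4L$ on the grid. If $\ell_*\ge-\Lambda$, then also $\ell>-6L$ on the grid.
> - **(E3)** $|\ell(u_0)|\le2K^{-2}$. If $\ell(u_{\rm end})\ge-8L$, then $|\ell(u_{\rm end})-\ell_*|\le K^{-3}$.
> - **(E4)** If the three test levels of $I$ are $\pi$-valid, then the estimate of $\varrho_\pi(I)$ has error at most $\varrho_\pi(I)/10+1/100$.
> - **(E5)** At each $\pi$-valid quadrature node, using $\hat a,\hat C\xi$ in place of $a,C\xi$ changes the estimate of (2) by at most $K^{-3}$.

*Proof.* Condition on $U$. Consider an event that depends only on $x_u$ and a probe. Its intersection with $\{u\text{ is }\pi\text{-valid}\}$ has probability at most $K^{21}$ times the probability that the event would have under $x_u\sim\pi_\sigma$. We use this change of measure in (E1), (E4) and (E5).

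(E1) Since $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$, Markov's inequality shows that a draw from $\pi_\sigma$ is atypical with probability at most $K^{-30}$. Likewise $\mathbb P(|\xi|^2>4n)\le K^{-30}$, which applies to $\zeta$ and to every probe. Take a union bound.

(E2) We have $\mathbb Ee^{\ell(u)}=1$, which gives the first claim. On $\{\ell_*\ge-\Lambda\}$ the density of $x$ is at most $Kq$. Under $q_\sigma$, the event $\ell(u)\le-6L$ has probability at most $K^{-6}$. This gives the second claim.

(E3) At $u_0$ we have $\mathbb E|e^{\ell}-1|=\|p_\sigma-q_\sigma\|_{L^1}\le2R/\sigma\le K^{-4}$. At $u_{\rm end}$ we have $\sigma\le K^{-15}$. Unit smoothing and Pinsker's inequality give

$$\mathbb E\frac{|\pi_\sigma(x+\sigma\zeta)-\pi(x)|}{p(x)}\le\mathbb E_\zeta\big\|\mathcal N(-\sigma\zeta,(1+\sigma^2)I)-\mathcal N(0,I)\big\|_{L^1}\le K^{-14}.$$

Apply Markov's inequality to both bounds. The second yields $e^{\ell(u_{\rm end})}=(e^{\ell_*}+e_1)/(1+e_2)$ with $|e_1|,|e_2|\le K^{-12}$, which suffices.

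(E5) If $z\sim\pi_\sigma$, then $z+\sigma\beta\xi\sim\pi_{\sigma\sqrt{1+\beta^2}}$. The $\chi^2$-divergence of this law from $\pi_\sigma$ is at most $(1-\beta^4)^{-d/2}-1\le1$. By Markov and Cauchy–Schwarz, $|\hat a-a|\le K^{-12}$ at both points, except with probability $3\varepsilon_{\rm sc}K^{12}$. This remains $O(K^{-2})$ after the change of measure and the union bound. At a typical point, for $\theta=\beta\xi$ with $|\xi|^2\le4n$, Taylor's theorem gives

$$a(z+\sigma\theta)=\theta+\frac{\mathbb E_u[We^{-\theta\cdot W}]}{\mathbb E_u[e^{-\theta\cdot W}]}=a(z)+(I-C)\theta+O(n^{3/2}|\theta|^2).$$

Hence $|\hat C\xi-C\xi|\le K^{-4}$ for every probe, and (E5) follows.

(E4) The last bound also holds for test probes. By Bernstein's inequality, $\lceil\kappa\rceil$ exact products $C\xi$ estimate both $\|C\|$ and $\operatorname{tr}C$ to within $\|C\|/100$, except with probability $K^{-5}$. Since $b\|C\|\le\varrho_\pi(I)$ at all three test levels, (E4) follows. ∎

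### B.3 The reference run

The **reference run** uses the same tests as the algorithm, but ignores $\hat\ell$ and the cap. It halts early only when the right endpoint of an accepted interval has true value $\ell<-8L$. Its intervals do not depend on the integration probes. Neither does the event $\mathcal E$ that (E1)–(E4) hold.

> **Lemma 6** [Correct decisions]. On $\mathcal E$, the reference run has two properties.
>
> 1. Every accepted interval consists of $q$-valid levels and satisfies the hypotheses of Lemma 4 for both models.
> 2. For every split interval there is $\pi\in\{p,q\}$ such that its test levels are $\pi$-valid and $\varrho_\pi>\frac14$.

*Proof.* Every examined interval has $\ell(c)\ge-8L$, so $c$ is typical for both models. Suppose $\varrho_p(I)\le1$. Combining Lemma 3 for $q$ with Lemma 4(1) for $p$ gives

$$\ell(c(1+h))\ge\ell(c)+hc\,\ell'(c)-4\qquad\text{for }h\in\{-b,b\}\cup[0,\eta].$$

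Since $\ell(c_\pm)\le4L$, we get $bc|\ell'(c)|\le12L+4$. So $\ell\ge-20L-8\ge-21L$ on $I\cup\{c_-,c_+\}$. Thus $\varrho_p(I)\le1$ forces all these levels to be $q$-valid, and (E1) and (E4) then apply to $q$.

If $I$ passes the test, (E4) gives first $\varrho_p\le1$ and then $\varrho_q\le1$. If $I$ is accepted because $b\le1/(An)$, the same two bounds follow in the same order from $\varrho_\pi\lesssim bn$ at typical levels.

If $I$ is split and $\varrho_p\le\frac14$, then the test for $p$ was passed and the test levels are $q$-valid. So (E4) gives $\varrho_q>\frac14$. ∎

For an accepted interval with nodes $u_k$ and weights $\omega_k$, put

$$T_I=\sum_k\frac{\omega_k}{u_k}\big(C^q(u_k)-C^p(u_k)\big).$$

Let $\mathcal V=\sum_I\|T_I\|^2$, summed over the intervals accepted by the reference run. Let $\mathcal I$ be the number of intervals it examines.

> **Lemma 7** [Variance and cost]. Let $x\sim r$, where $r$ is any probability density with $r\le Kp$. Then
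> $$\mathbb E[\mathcal V\mathbf 1_{\mathcal E}]\lesssim L^5,\qquad\mathbb E[\mathcal I\mathbf 1_{\mathcal E}]\lesssim\sqrt d\,L^7.$$

*Proof.* Unmarked integrals are over $[K^{-6},K^{16}]$, which contains the grid. We have $x_u\sim r_\sigma$, and $r_\sigma(x_u)\le K^{22}\pi_\sigma(x_u)$ at $\pi$-valid levels. Theorem 2 with $\lambda=22L$ shows that

$$\Theta=\sum_{\pi\in\{p,q\}}\int\mathbf 1\{u\text{ is }\pi\text{-valid}\}\,\Psi\big(C^r(u),C^\pi(u)\big)\frac{du}u$$

has mean $O(L^5)$.

*Variance.* On an accepted interval, Lemma 4(2) gives $\eta(1+\|C^p\|+\|C^q\|)\lesssim1$. By Lemma 4(3) and Cauchy–Schwarz,

$$\|T_I\|^2\lesssim\eta K^{-6}+\eta\int_I\|C^q-C^p\|^2\frac{du}u\lesssim\eta K^{-6}+\int_I\Psi(C^p,C^q)\frac{du}u.$$

Lemmas 1 and 6 now give $\mathcal V\lesssim1+\Theta$ on $\mathcal E$.

*Cost.* There are $O(L^2\sqrt n)$ initial intervals and $O(L)$ depths of bisection. By Lemma 6, each split is caused either by a covariance entry of some $\varrho_\pi$ or by its slope entry.

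For covariance splits we use the standard identity (see Benton et al., 2024)

$$\frac{d}{d(u^2)}\,\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid Y+\xi/u)=-\mathbb E\|\operatorname{Cov}(Y\mid Y+\xi/u)\|^2.$$

With $g(u)=\mathbb E\operatorname{tr}C^r(u)\in[0,d]$, it reads $\mathbb E\|C^r(u)\|^2=g-ug'/2$. Integration and Cauchy–Schwarz give

$$\int\mathbb E\|C^r(u)\|\,\frac{du}u\lesssim L\sqrt d.\tag{8}$$

Put $f(u)=\sum_\pi\mathbb E\big[\mathbf 1\{u\text{ is }\pi\text{-valid}\}\|C^\pi(u)\|\big]$. By Lemma 1, $\int f\,du/u\lesssim L\sqrt d+L^5$.

The indicator of a covariance split is at most the sum of $4b\|C^\pi\|$ over both models and their valid test levels. Fix a depth and a position within the octave. Because of the random shift $U$, each test level at that position, taken over all octaves, contributes an expected sum of $f$ at most $(\log2)^{-1}\int f\,du/u$. The values of $b$ over all positions at one depth sum to at most $\kappa$. So the expected number of covariance splits is $O(L\kappa(L\sqrt d+L^5))$.

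For slope splits, fix $\pi$, an octave $[v,2v]$, and a depth at which intervals have length $w$. Then $bc=\kappa w$. By Lemma 3, the function $F_\pi'(u)+64nu/v^2$ is nondecreasing on the typical levels in $[v/2,4v]$, where it is $O(n/v)$. Each slope split makes it increase by at least $1/(4\kappa w)$ between $c_-$ and $c_+$. The segments $[c_-,c_+]$ overlap $O(\kappa)$ times. So there are $O(\kappa^2wn/v)=O(\kappa\sqrt n)$ such splits. Summing over octaves and depths gives $O(L^3\sqrt n)$. ∎

### B.4 Completing the proof

First let $x\sim r$ with $r\le Kp$. Then (E1)–(E5) fail with probability $O(1/K)$. By Lemma 7, $\mathcal I\le\sqrt dL^8$ except with probability $O(1/L)$.

Condition on everything except the integration probes. The errors

$$\frac1m\sum_{j=1}^m\xi_j^\top T_I\xi_j-\operatorname{tr}T_I$$

are independent over accepted intervals. They are centered and have variances $2\|T_I\|^2/m$. By Kolmogorov's inequality and Lemma 7, the probability that $\mathcal E$ holds and some partial sum exceeds $\varepsilon/2$ in absolute value is $O(L^5/(m\varepsilon^2))=O(1/L)$.

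Exclude all these failure events. By (E3), (E5) and Lemma 4(3), we have $|\hat\ell-\ell|\le3\varepsilon/4$ at every endpoint reached by the reference run. So the actual run stops no later than the reference run and does not hit the cap. There are two cases.

- If the run stops because $\hat\ell<-7L$, then $\ell\le-6L$ at that endpoint. By (E2), $\ell_*<-\Lambda$, so the output is exact.
- Otherwise it finishes with $\ell(u_{\rm end})\ge-8L$, and (E3) gives $|\hat\ell-\ell_*|\le\varepsilon$.

Thus one run succeeds with probability at least $0.9$ under *every* $r\le Kp$.

Let $E$ be the set of inputs on which one run succeeds with probability less than $0.9$. If $p(E)\ge1/K$, then $r=p(\cdot\mid E)$ gives a contradiction. So $p(E)<1/K$. Outside $E$, the median fails with probability at most $1/K$, by Hoeffding's inequality. The total failure probability is at most $2/K\le\delta$. ∎

## C Proof of Theorem 3

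Constants here may depend on $M$ and $\Gamma$. The function $\psi(v)=\varphi(v)/\sum_jv_j\in(0,1]$ is scale invariant, and it is $(\Gamma+1)$-Lipschitz in logarithmic coordinates. Put $\alpha(x)=\psi(p^1(x),\dots,p^M(x))$. Drawing $x$ from the uniform mixture and accepting with probability $\alpha(x)$ produces the sub-probability measure $(Z/M)\pi_\varphi$.

Let $\delta=c\,\varepsilon Z_0$ for a small constant $c$, and let $\Lambda=\Gamma\log(1/\delta)$. For an index $i$, put

$$v_j=\max\{p^j(x)/p^i(x),\,e^{-\Lambda}\},\qquad\alpha^\circ=\psi(v).$$

Since $v_i=1$, truncation does not change the largest entry. The Hölder condition therefore gives $|\alpha^\circ-\alpha|=O(\delta)$. One trial proceeds as follows.

1. Draw $i$ uniformly, and draw $x$ from $p^i$ with error $O(\delta)$ by Proposition 1.
2. Apply Theorem 1 to each pair $(p^i,p^j)$ at a small constant accuracy. Substitute the results into $\psi$ to get $\alpha_1$ with $\alpha_1/\alpha^\circ\in[\frac12,2]$. Continue with probability $\gamma=\min\{1,4\alpha_1\}$.
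3. Repeat the estimation at accuracy $\varepsilon/(8\Gamma+8)$ to get $\alpha_2\le1$ with $|\log(\alpha_2/\alpha^\circ)|\le\varepsilon/8$. Accept with probability $\min\{1,\alpha_2/\gamma\}$.

For $A'$ large enough, the hypotheses of Theorem 1 hold, and the stated bounds fail with probability $O(\delta)$. When they hold, $\alpha_2\le\gamma$, so the overall acceptance probability is $\alpha_2$. The sub-probability measure $\mu$ of accepted outputs therefore satisfies

$$\|\mu-(Z/M)\pi_\varphi\|_{L^1}\le(e^{\varepsilon/8}-1)Z/M+O(\delta)\le\varepsilon Z/(2M).$$

Repeating trials until acceptance gives total variation error at most $\varepsilon$, with $O(1/Z)$ expected trials. Steps 1 and 2 cost $\widetilde O(\sqrt d)$ queries. Step 3 costs $\widetilde O(\sqrt d/\varepsilon^2)$ and is reached with probability at most $8Z/M+O(\delta)=O(Z)$. Wald's identity gives the bound. ∎

## D Proofs for Section 4

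### D.1 Hidden codebooks

This subsection is a Gaussian version of the construction of Xun & Price (2026). Let $w=A_1\sqrt{d\log d}$. A quantity is **negligible** if it can be made smaller than any prescribed inverse power of $d$ by taking the constant $A_1$ large.

Let $q^\circ=\mathcal N(0,2I)$. A codebook $\mathcal C$ consists of independent $Y_1,\dots,Y_S\sim\mathcal N(0,I)$, with $d/8\le\log S\le d/4+1$. It defines $p^{\mathcal C}=S^{-1}\sum_j\mathcal N(Y_j,I)$. For $v=1+\sigma^2$, put $I_v=\frac d2\log(1+1/v)$ and

$$\imath_v(y,z)=\log\frac{\mathcal N(z\mid y,vI)}{q^\circ_\sigma(z)}=I_v+\frac{|z|^2}{2(1+v)}-\frac{|z-y|^2}{2v}.$$

Let $\mathcal B_v=\{z:\max_j\imath_v(Y_j,z)\ge I_v-w\}$. We record three facts.

**(F1)** If $|y|^2$ and $|\xi|^2$ are within $w/2$ of $d$, and $|y\cdot\xi|\le w/2$, then $|\imath_v(y,y+\sqrt v\xi)-I_v|\le w$ for every $v$. So, outside a negligible set of codebooks, $\sup_v p^{\mathcal C}_\sigma(\mathcal B_v^c)$ is negligible. By Chebyshev's inequality we may also assume $S^{-1}\sum_j|Y_j|^4\le2d^2$. Then $p^{\mathcal C}$ has second moment at most $3d$.

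**(F2)** Suppose $I_v\ge\log S+2w$. The function $e^{\imath_v}$ has mean one in each of its arguments. By Markov's inequality, $\mathbb P_{\mathcal C}(z\in\mathcal B_v)\le e^{-w}$ for each fixed $z$, and $q^\circ_\sigma(\mathcal B_v)\le e^{-w}$. Taking $v=1$ and using (F1), we see that $\int\min(p^{\mathcal C},q^\circ)$ is negligible.

**(F3)** Suppose $I_v\le\log S-2w$. Split each summand according to whether $\imath_v\le I_v+w$, and bound the variance of the truncated part. This is the soft-covering argument (see Cuff, 2013), and it gives

$$\mathbb E_{\mathcal C}\|p^{\mathcal C}_\sigma-q^\circ_\sigma\|_{L^1}\le2\,\mathbb P\big(\imath_v(Y,Y+\sqrt v\xi)>I_v+w\big)+e^{-w/2}.$$

The distance decreases with $v$. So, outside a negligible set of codebooks, it is negligible for all such $v$ at once.

Call $v$ *dense* if $I_v<\log S-3w$, *sparse* if $I_v>\log S+3w$, and *in the window* otherwise. Let $P$ be either $p^{\mathcal C}$ or $(q^\circ+p^{\mathcal C})/2$. The **masked oracle** for $P$ returns the true score in the window, and also at sparse $v$ when $z\in\mathcal B_v$. Otherwise it returns the score of $q^\circ$.

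> **Lemma 8** [Accuracy of the masked oracle]. Outside a negligible set of codebooks, the masked oracle has negligible $\varepsilon_{\rm sc}$.

*Proof.* Write $s_P,s_{\mathcal C},s_\circ$ for the scores at level $\sigma$. After multiplication by $\sqrt v$, the scores below have polynomially bounded fourth moments under the laws against which they are integrated, uniformly in $v$.

At sparse $v$, the squared error is at most $\int_{\mathcal B_v^c}|s_{\mathcal C}-s_\circ|^2p_\sigma^{\mathcal C}$. Apply (F1) and Cauchy–Schwarz.

At dense $v$, (F3) applies at $v'=v(1-1/d)$, because $I_{v'}\le I_v+1$. Differentiating the Gaussian kernel that leads from $v'$ to $v$ gives

$$\|\nabla P_\sigma-\nabla q^\circ_\sigma\|_{L^1}\le\frac d{\sqrt v}\,\|P_{\sigma'}-q^\circ_{\sigma'}\|_{L^1}.$$

Also $P_\sigma(s_P-s_\circ)=\nabla P_\sigma-\nabla q^\circ_\sigma+s_\circ(q^\circ_\sigma-P_\sigma)$. Using Cauchy–Schwarz on the last term shows that $\sqrt v\,\mathbb E_{P_\sigma}|s_P-s_\circ|$ is negligible. Interpolating with the fourth moment finishes the proof. ∎

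### D.2 Proof of Theorem 4

We use the sizes $S_k=\lceil e^{d/8+7wk}\rceil$ for $1\le k\le m$, where now $m=\lfloor d/(56w)\rfloor$. This $m$ is of order $\sqrt{d/\log d}$, and the $m$ windows are disjoint.

**Part (a).** Let $q=q^\circ$, and give the algorithm an input $x\sim q^\circ$. Compare two instances.

- If $p=q^\circ$ with exact scores, the output is at most $\frac14$ with probability at least $0.9$.
- Let $p=(q^\circ+p^{\mathcal C})/2$ with the masked oracle and a uniformly random $k$. By (F2), the log-ratio is $\log2-o(1)$ with probability $1-o(1)$. Since $q^\circ\le2p$, the output exceeds $\frac14$ with probability at least $0.8-o(1)$.

Couple the two executions. The queries in the first are independent of $(k,\mathcal C)$. Each would receive a different answer in the second with probability at most $1/m+e^{-w}$. The executions must differ with probability at least $0.7-o(1)$. So the first makes $\Omega(m)$ expected queries.

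**Part (b).** We work in dimension $d+1$, which affects only constants. Draw $j^*$ uniformly from $\{1,\dots,N\}$. For each $j$, independently draw a uniform $k_j$ and a codebook $\mathcal C_j$ of size $S_{k_j}$. Put

$$q=\frac1N\sum_j\mathcal N(jd,1)\otimes q^\circ,\qquad p=\frac1N\sum_j\mathcal N(jd,1)\otimes P^j,$$

where $P^{j^*}=q^\circ$ and $P^j=p^{\mathcal C_j}$ for $j\ne j^*$. The *tag* of a point is the index $j$ for which $jd$ is closest to its first coordinate.

*The target.* Expanding $\sqrt{pq}$ over pairs of components and using (F2) gives $Z\le(1+o(1))/N$. On the points with tag $j^*$, both $p$ and $q$ exceed their common $j^*$-th summand by a negligible mass. Since $\varphi(1,1)=1$ and $\varphi$ is log-Lipschitz, these points contribute $(1-o(1))/N$ to $Z$. So $Z\ge1/(2N)$, and a correct sampler outputs tag $j^*$ with probability at least $0.9-o(1)$.

*The oracles.* The oracle for $q$ is exact. For $v>8$, the oracle for $p$ returns the score of $q$. All codebooks are dense there, and $|\nabla\log q_\sigma(z)|\le(|z|+Nd)/v$. So the dense case of Lemma 8 applies with $q$ in place of $q^\circ$.

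For $v\le8$, a query with tag $j$ is answered as if $p$ consisted of component $j$ alone. We use the masked oracle of $\mathcal C_j$ if $j\ne j^*$, and the score of $q^\circ$ if $j=j^*$. The true score is the posterior mean of the component scores. By Jensen's inequality, it suffices to bound the error against the score of the component that generated the point. The tag identifies that component except with probability $e^{-\Omega(d^2)}$. So Lemma 8 and the polynomial moment bounds give negligible error.

*The query bound.* Suppose the expected cost is at most $T/10$ on every valid instance. We may assume $T\le mN$. Stopping after $T$ queries loses at most $0.1$ in success probability.

Say that a query *opens* $j$ if it has tag $j$ and lies in the window of $k_j$. Modify the oracle so that it answers at every unopened tag as if that component were $q^\circ$. Given $k_j$, the modified transcript is independent of $\mathcal C_j$ until $j$ is opened. By (F2), the modification changes the execution with probability at most $Te^{-w}=o(1)$.

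Compare this with an auxiliary execution in which $j^*$ also uses its codebook once it is opened. The two agree until $j^*$ is opened, and the auxiliary execution is independent of $j^*$. In it, the index $k_j$ of an unopened tag is uniform over the windows not yet tried at that tag.

While fewer than $m/2$ windows have been tried at a tag, a query opens it with probability at most $2/m$. At most $2T/m$ tags receive $m/2$ tries. So at most $4T/m$ tags are opened in expectation. It follows that

$$0.8-o(1)\le\mathbb P(\text{the output has tag }j^*)\le\frac1N+\frac{4T}{mN}+o(1).$$

Since $N\ge2$, this gives $T=\Omega(mN)$. ∎

### D.3 Proof of Theorem 5

Take $q=q^\circ$ and $p=(q^\circ+p^{\mathcal C})/2$, where $S=\lceil e^U\rceil$ and now $U\sim\mathrm{Unif}[d/8,d/4]$. First let $x\sim q^\circ$, independently of $\mathcal C$. Put $e_k=s_k^p-s_k^q$ and $\mathcal Q=\sum_k\Delta_k|e_k|^2$. We claim that

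$$\mathbb E\min\{1,\mathcal Q\}\lesssim\sqrt{N/d}.\tag{9}$$

Fix $k$, and let $v=1+t_k$, $z=X_{t_k}$ and $h=h_k=\Delta_k/(v(1+v))$. Comparison with an integral gives $\sum_kh_k\le\log2$. Write $\widetilde{\mathbb E}$ for expectation when the law $\mathcal N(0,I)$ of $y$ is tilted by $e^{\imath_v(y,z)}$. Under this tilt, $G=\sqrt{v(1+v)}\,\nabla_z\imath_v(y,z)$ is standard Gaussian. Since $e_k=\nabla\rho/(1+\rho)$ with $\rho=S^{-1}\sum_je^{\imath_v(Y_j,z)}$,

$$\sqrt{\Delta_k}\,|e_k|\le\Big|\frac{\sqrt h}S\sum_je^{\imath_v(Y_j,z)}G_j\Big|.$$

Let $\omega=\sqrt{hd}\,e^{\imath_v-U}$. For fixed $y$ and $z$, the variable $\log\omega$ has density at most $8/d$. Hence $\mathbb E_U\min\{\omega,1/\omega\}\le16/d$. Averaging over $U$ and $z$ gives three bounds.

- Some codeword has $\omega>1$ with probability at most $\mathbb E\,\widetilde{\mathbb E}[Se^{-\imath_v}\mathbf 1\{\omega>1\}]\lesssim\sqrt{h/d}$.
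- Restrict the sum to codewords with $\omega\le1$. Its total variance given $U,z$ has mean at most $h\,\mathbb E\,\widetilde{\mathbb E}[S^{-1}e^{\imath_v}|G|^2\mathbf 1\{\omega\le1\}]\lesssim\sqrt{h/d}$.
- The conditional mean of the restricted sum is $\sqrt h\,\widetilde{\mathbb E}[G\mathbf 1\{\omega\le1\}]$. By Bessel's inequality, its squared norm is at most $h$ times the tilted variance of the indicator. Take two independent tilted copies $\imath,\imath'$ of $\imath_v$. Their indicators differ with probability at most $8|\imath-\imath'|/d$ over $U$. Since $\mathbb E|\imath-\imath'|\lesssim\sqrt d$, the squared norm has mean $O(h/\sqrt d)$.

Summing over $k$ bounds the left side of (9) by $O(\sum_k\sqrt{h_k/d})$. Cauchy–Schwarz proves the claim.

Finally,

$$\hat\ell_{\text{Itô}}=\tfrac12\mathcal Q-\sum_ke_k\cdot\big(X_{t_{k-1}}-X_{t_k}-\Delta_ks^q_k\big).$$

Under $q^\circ$, the sum is a martingale in reverse time with predictable variance at most $\mathcal Q$. Stop it before the partial sums of $\mathcal Q$ exceed a small constant $\theta$. Chebyshev's inequality and (9) give

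$$\mathbb P(|\hat\ell_{\text{Itô}}|>0.1)\lesssim\theta+\theta^{-1}\sqrt{N/d}.$$

Choosing $\theta$ and then $c$ small makes this probability at most $0.1$. By (F2), $\log(q(x)/p(x))\in[0.65,\log2]$ with probability $1-o(1)$. So some codebook satisfying (F1) makes both conclusions hold with probability at least $0.8$ under $q^\circ$. Since $p\ge q^\circ/2$, they hold with probability at least $0.4$ under $p$. ∎
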